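# Order-Optimal Position Constraints for Sampled Time-Delay Control of Euler–Lagrange Robots with Unknown Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how narrow the error constraints of time-delay control can be when the torque is held over a sampling time $L$. The robot has $n$ joints and an unknown inertia between $\psi_1I$ and $\psi_2I$. Its unknown feedforward torque changes at rate at most $\Delta$. Errors are Euclidean and start at zero. Let $\kappa=\psi_2/\psi_1$ and $N=\min\{n,\sqrt\kappa\}$. For every deterministic controller, the worst-case peak position error is at least of order $N\Delta L^3/\psi_1$, and the peak velocity error is at least of order $\sqrt{\ln 2N}\,\Delta L^2/\psi_1$. For Lipschitz dynamics, small $L$ and exact measurements including acceleration, one controller attains the position bound up to an absolute constant and the velocity bound up to a factor $O(\ln 2N)$. For small $L$, a fixed-gain fractional-order law attains the position factor $\sqrt\kappa$ in every dimension. Already for one joint, this order is optimal among linear time-invariant laws, while every stable tuning of the conventional linear time-delay law pays order $\kappa$.

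## I. Introduction

Robots often have to keep their position and velocity errors within prescribed limits without a reliable model. Time-delay estimation (TDE) replaces the model by the torque and acceleration recorded one delay earlier [2], [3]. Gupta et al. [1] combine TDE with a barrier Lyapunov function to impose shrinking limits on both errors. They leave the limits to the user, choose the sampling time as the delay, and analyze the loop in continuous time.

Their bound on the estimation error contains the factor $(1-\|I-M^{-1}\bar M\|)^{-1}$, where $M$ is the inertia and $\bar M$ is a gain. For one joint with inertia ratio $\kappa$, the best worst-case value of this factor is $(\kappa+1)/2$. Since inertia matrices can be badly conditioned [4], we ask how narrow the limits can be once the torque is held between samples, and how much of the factor $\kappa$ is unavoidable.

Sufficient sampling rates for prescribed error bounds are given in [5]. Ovalle et al. [6] show that sampled barrier control needs a bound on the perturbation. The closest accuracy result is that of Zapf et al. [7], who show that position and velocity errors of order $L^3$ and $L^2$ are optimal for a scalar double integrator. That result does not describe the cost of an unknown inertia matrix.

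This cost is related to optimization. For constant $M$, the acceleration error is the gradient of a quadratic function of the torque, and the TDE update is a gradient step. Madden et al. [8] prove a $\sqrt\kappa$ bound on the distance to a drifting minimizer, for gradient-span methods in infinite dimension. Convergence rates of linear methods under modeled drift are studied in [9], [10]. Our problem differs in that the load is integrated twice, the constrained quantities are gradients, and the dimension is finite. Lower bounds that grow with the dimension are also known for black-box control of general linear systems [11].

The contributions are as follows. Throughout, errors are Euclidean and start at zero, the load is rate-bounded, and $N=\min\{n,\sqrt\kappa\}$.

- **Limits for all deterministic controllers:** Unknown inertia multiplies the peak position error by order $N$, and the peak velocity error by at least order $\sqrt{\ln 2N}$. For a moving reference and sufficiently large $n$, these losses persist in steady state.
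- **A matching design:** For Lipschitz dynamics, small $L$ and exact measurements, one controller attains the factor $N$ in position and $\ln^{3/2}(2N)$ in velocity. After $6n$ samples, both factors drop to absolute constants.
- **The cost of fixed gains:** For one joint and small $L$, the best linear time-invariant law has a steady-state position factor of order $\sqrt\kappa$. The conventional linear TDE law has a factor of order at least $\kappa$.

The position bounds match up to absolute constants. A logarithmic gap remains for velocity.

The lower bound uses Nemirovsky's adaptive choice of hidden directions [12] and the tridiagonal matrix of [13]. The design uses the classical idea of a fractional loop slope with gain-independent phase margin (see [14]), and fractional terms have been combined with TDE before [15]. To our knowledge, the matching position bounds and the logarithmic velocity bounds are new.

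Section II states the problem and Section III proves the lower bounds. Sections IV and V construct and analyze the controllers. Section VI treats fixed-gain laws, and Section VII concludes.

The following notation is used: $\|\cdot\|$ is the 2-norm, $\mathbf b_i$ is the $i$th coordinate vector, and $a_+=\max\{a,0\}$. Sequences vanish at negative indices, and $z$ is the one-sample **delay**. For a causal convolution $G(z)$, $\|G\|_*$ is the norm induced by $\sup_k\|\cdot\|$. The letter $C$ denotes absolute constants that may change between occurrences.

## II. System and Problem Formulation

Consider the robot
$$M(q)\ddot q+H(q,\dot q,t)=\tau,\qquad q\in\mathbb R^n, \tag{1}$$
where $H$ is continuous, and locally Lipschitz in $(q,\dot q)$. The known reference $q^d$ is $C^2$, with $\|\dot q^d\|,\|\ddot q^d\|\le\Omega$. The error $e=q-q^d$ satisfies $e(0)=\dot e(0)=0$, as in the experiments of [1].

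**Property 1:** $M(q)$ is symmetric and $0<\psi_1I\le M(q)\le\psi_2I$. We write $\kappa=\psi_2/\psi_1$.

**Assumption 1 (Load):** The unknown torque $\tau^d(t)=M(q^d)\ddot q^d+H(q^d,\dot q^d,t)$ is $\Delta$-Lipschitz, with $\Delta>0$, and $\tau^d(0)=0$. A known nonzero initial value can be subtracted from $\tau$.

**Assumption 2 (State dependence):** $M$ is $\Lambda$-Lipschitz. Whenever $\|e\|+\|\dot e\|\le1$,
$$\|H(q^d+e,\dot q^d+\dot e,t)-H(q^d,\dot q^d,t)\|\le\Lambda(\|e\|+\|\dot e\|).$$

A robot with these properties is *admissible*. A *controller* applies a constant torque $\tau_k$ on $[kL,(k+1)L)$. This torque may be any deterministic function of the whole record of $(q,\dot q,\ddot q)$ on $[0,kL)$ and of the constants above.

**Control Objective:** Ensure $\|e(t)\|<k_p(t)$ and $\|\dot e(t)\|<k_v(t)$ for all $t\ge0$, where
$$k_l(t)=(k_{0l}-k_{ssl})\exp(-\alpha_lt)+k_{ssl},\qquad l=p,v, \tag{2}$$
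with $k_{0l}\ge k_{ssl}>0$ and $\alpha_l>0$. The constraints are *enforceable* if one controller achieves this for all admissible robots.

*Remark 1 (Joint-wise constraints):* The constraints $|e_i|<k_{pi}$ of [1] imply $\|e\|<(\sum_ik_{pi}^2)^{1/2}$ and follow from $\|e\|<\min_ik_{pi}$. The same holds for velocity. Our tightness claims concern the Euclidean form.

Define
$$\varepsilon_p=\Delta L^3/\psi_1,\qquad \varepsilon_v=\Delta L^2/\psi_1,\qquad N=\min\{n,\sqrt\kappa\}.$$
Use the time $s=t/L$, with derivative denoted by a prime. Put $x=e/\varepsilon_p$, $v=x'=\dot e/\varepsilon_v$, $u=\tau/(\Delta L)$, $h=\tau^d/(\Delta L)$ and $A=\psi_1M(q)^{-1}$. Then (1) becomes
$$x''=A(s)\,(u-h(s)-r(s)),\qquad \kappa^{-1}I\le A(s)\le I, \tag{3}$$
where $h$ is 1-Lipschitz and $r$ collects the state-dependent terms. If $L\le1$, then as long as $\|e\|+\|\dot e\|\le1$,
$$\|r\|\le\eta(\|x\|+\|v\|),\qquad \|A(s)-A(s')\|\le\eta|s-s'|, \tag{4}$$
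with $\eta=\Lambda(1+\Omega)L/\psi_1$.

Conversely, take any constant symmetric $A$ in the range (3) and any 1-Lipschitz $h$ with $h(0)=0$. They are realized, with $r=0$, by the admissible robot $M=\psi_1A^{-1}$, $H=\Delta L\,h(t/L)-M\ddot q^d$.

## III. Limits on Enforceable Constraints

### A. Transient limits

**Theorem 1.** *Fix any $L>0$, any controller and an integer $K\ge1$.*

*(a) Each of the inequalities $\|e(KL)\|\ge\varepsilon_p/6$ and $\|\dot e(KL)\|\ge\varepsilon_v/2$ holds for some admissible robot.*

*(b) Let $T=2^p$ with an integer $p\ge1$. If $(T+1)^2\le\kappa$ and $T\le K\le n-2T$, then some admissible robot, with constant $M$ and state-independent $H$, satisfies*
$$\|e(KL)\|\ge\tfrac7{80}\,T\,\varepsilon_p,\qquad \|\dot e(KL)\|\ge\tfrac9{40}\sqrt p\;\varepsilon_v. \tag{5}$$

*Proof.* (a) This is the mirrored-load argument of [7]. Take $A=I$ and $h=\pm(s-K+1)_+\mathbf b_1$. Both signs produce the same $u_0,\dots,u_{K-1}$. The two values of $x(K)$ differ by $1/3$ in norm, and those of $v(K)$ differ by $1$.

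(b) We hide $p$ chains of directions from the controller and load them one after another.

*The chains.* For $j=1,\dots,p$, let $m_j=2^j$, and let $J_j=\frac14\operatorname{tridiag}(-1,2,-1)$ have size $m_j$. Write $m=m_j$. The eigenvalues of $J_j$ are $\sin^2\frac{i\pi}{2(m+1)}$, $1\le i\le m$, and lie in $[\kappa^{-1},1]$. Also,
$$J_j^{-1}\mathbf b_1=\tfrac4{m+1}(m,m-1,\dots,1)^\top .$$
By symmetry, $\gamma_j:=\|J_j^{-1}\mathbf b_1\|=\|J_j^{-1}\mathbf b_m\|$. Summing the squares gives
$$\theta_j:=\frac{\mathbf b_m^\top J_j^{-1}\mathbf b_1}{\gamma_j^2}=\frac3{2m(2m+1)}\ge\frac3{5m^2}. \tag{6}$$

We will choose $2T-2$ orthonormal vectors $w_{j,i}$, $1\le i\le m_j$. Let $V_j=[w_{j,1},\dots,w_{j,m_j}]$ and $\phi_j(s)=\min\{(s-K+m_j)_+,\,m_j/2\}$. Set
$$A=I+\sum_jV_j(J_j-I)V_j^\top,\qquad h(s)=\sum_j\frac{\phi_j(s)}{\gamma_j}V_jJ_j^{-1}\mathbf b_1 .$$
The function $\phi_j$ increases only on $[K-2^j,K-2^{j-1}]$. These intervals have disjoint interiors, so $h$ is 1-Lipschitz and the robot is admissible. Moreover, $Ah=\sum_j\phi_jw_{j,1}/\gamma_j$.

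*Choice of the vectors.* Give $w_{j,i}$ the release time $K-m_j+i-1$. At step $k=0,\dots,K-1$, the controller computes $u_k$. We then choose the vectors with release time $k$ to be orthonormal, and orthogonal to $u_0,\dots,u_k$ and to all vectors chosen earlier. This is possible because $K+2T\le n$.

Under this rule, $V_j^\top u_k$ is supported on indices released before time $k$. As $J_j$ is tridiagonal, $Au_k$ depends only on vectors released by time $k$. The same is true of $Ah(s)$ for $s<k+1$. By induction, the motion on $[0,k+1)$ does not depend on later choices. Hence $u_{k+1}$ is well defined, and the finished robot reproduces the entire record.

*The errors.* The vector $w_{j,m_j}$ is released at time $K-1$, so it is orthogonal to every torque applied before time $K$. The vectors
$$\hat w_j=A^{-1}w_{j,m_j}/\gamma_j=V_jJ_j^{-1}\mathbf b_{m_j}/\gamma_j$$
are orthonormal. On $[0,K)$ they satisfy
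$$\hat w_j^\top x''=w_{j,m_j}^\top(u-h)/\gamma_j=-\theta_j\phi_j(s).$$
Now $\int_0^K\phi_j\,ds=3m_j^2/8$ and $\int_0^K(K-s)\phi_j\,ds=7m_j^3/48$. By (6), $|\hat w_j^\top v(K)|\ge9/40$ for every $j$, and $|\hat w_p^\top x(K)|\ge7T/80$. This proves (5). ∎

**Corollary 1.** *Enforceable constraints satisfy $k_{ssp}\ge\varepsilon_p/6$, $k_{ssv}\ge\varepsilon_v/2$ and*
$$k_p(\lceil n/3\rceil L)\ge\tfrac1{70}N\varepsilon_p,\qquad k_v(\lceil n/3\rceil L)\ge\tfrac19\sqrt{\ln2N}\;\varepsilon_v .$$

*Proof.* Part (a) gives the steady-state bounds as $K\to\infty$. It also gives the other two bounds when $N<6$. For $N\ge6$, apply (b) with $K=\lceil n/3\rceil$ and with $T$ the largest power of two not exceeding $N/3$. Then $T>N/6$ and $2N<12T\le T^5$, and the bounds follow from (5). ∎

### B. Steady-state limits

With enough joints, the inertia can change smoothly in directions that the controller has not excited recently. The transient loss can then occur at arbitrarily late times.

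**Theorem 2.** *Let $\Lambda,\Omega>0$ and $q^d(t)=\Omega t\,\mathbf b_1$. Put $D=2\psi_2(\Omega+2)/\Lambda$ and $m=\lceil(D+2k_{0p})/(\Omega L)\rceil$. Let $T=2^p$, with an integer $p\ge1$, satisfy $(T+1)^2\le\kappa$ and $n\ge m+3T+3$. Then enforceable constraints satisfy*
$$k_{ssp}\ge\tfrac7{80}T\varepsilon_p,\qquad k_{ssv}\ge\tfrac9{40}\sqrt p\;\varepsilon_v .$$

*Proof.* Fix an enforcing controller and an integer $k_0\ge0$, and let $k_1=k_0+m$. Run the controller until time $k_1L$ on the nominal robot $M=\psi_1I$, $H=0$. Let $U$ be the span of $\mathbf b_1$, $q(k_0L)$, $\dot q(k_0L)$ and $\tau_{k_0},\dots,\tau_{k_1-1}$. Then $q(t)\in U$ on $[k_0L,k_1L]$, and $\dim U^\perp\ge3T$.

Continue from $k_1L$ with a model of constant inertia $\psi_1I+M_1$ and load $h_1(t)$. Here $M_1\ge0$ vanishes on $U$, and $h_1(t)\in U^\perp$ vanishes up to time $k_1L$. The $U$ component is driven by the torque alone. Together with the given controller, it therefore forms a controller for the $U^\perp$ component, which starts at rest at zero. Theorem 1(b) with $K=T$ supplies $M_1$ and $h_1$ for which the bounds (5) hold at time $(k_1+T)L$.

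It remains to realize both stages by one robot. Put $a=\Omega k_0L+k_{0p}$. Let $\chi$ rise smoothly from $0$ to $1$ on $[a,a+D]$, with $0\le\chi'\le2/D$, and take $M(q)=\psi_1I+\chi(q_1)M_1$. Lagrange's equations with load $h_1$ give
$$H=\chi'(q_1)\left(\dot q_1M_1\dot q-\tfrac12(\dot q^\top M_1\dot q)\,\mathbf b_1\right)+h_1(t).$$
Since $M_1\dot q=M_1\dot e$, we have $\tau^d=h_1$, and the choice of $D$ gives Assumption 2. Thus this robot is admissible, and $\|e\|<k_{0p}$ at all times.

Up to time $k_0L$ we have $q_1\le a$, so the robot follows the nominal motion. On $[k_0L,k_1L]$ the nominal motion has $M_1\dot q=M_1\ddot q=0$, so it still solves the equations. Afterwards $q_1\ge a+D$, so the robot follows the model. Hence the bounds (5) hold at time $(k_1+T)L$. Let $k_0\to\infty$. ∎

## IV. Proposed Time-Delay Control Solution

Write $x_k=x(k)$, $v_k=v(k)$ and $y_k=x_k+v_k/2$. For a memory length $P\ge8$, put $\rho=1-1/P$ and $\nu=1/\ln P<1/2$. The fixed-gain law is
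$$u_k=u_{k-1}-\rho\left[\frac{(1-\mu z)^3}{(1-\rho z)^{2-\nu}}\,y\right]_k . \tag{7}$$
In physical units, the same filter acts on $e+\frac L2\dot e$ with gain $\psi_1/L^2$. The law acts on each joint separately and does not use $\Delta$. We use two tunings:

- **(T1)** $P=10\sqrt\kappa$ and $\mu=1-1/(280P)$, used for all $s\ge0$.
- **(T2)** $P=\max\{n,8\}$ and $\mu=1$, used only for $s<P$.

### A. Upper bound structure of the errors

Let $F(z)=z(1-z)^{\nu-2}$. For $0<\lambda\le1$, define
$$S_\lambda(z)=\frac1{1+\lambda F(z)}=\sum_jf_j(\lambda)z^j,\qquad \frac{S_\lambda(z)}{1-z}=\sum_jc_j(\lambda)z^j .$$

We use four classical facts about analytic functions on the unit disc [16], [17].

1. If $F(0)=0$, $F'(0)\ne0$ and $\operatorname{Re}(zF'/F)>0$, then $F$ is injective.
2. An injective function $\sum f_jz^j$ has an image of area $\pi\sum j|f_j|^2$.
3. If $\operatorname{Re}\Phi>0$ and $\Phi(0)=1$, then the Taylor coefficients of $\Phi$ have modulus at most $2$, and $|\Phi(z)|\le(1+|z|)/(1-|z|)$.
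4. A function in the Hardy space $H^1$ is the Poisson integral of its boundary values.

**Lemma 1.** *$S_\lambda$ is analytic in the unit disc, and*
$$\sum_jj\,f_j(\lambda)^2\le4\ln^2P,\qquad \sum_j\rho^jc_j(\lambda)^2\le4P .$$

*Proof.* For $z=\exp(i\vartheta)$ with $0<\vartheta\le\pi$,
$$|F|=\big(2\sin\tfrac\vartheta2\big)^{\nu-2},\qquad \arg F=\pi-\nu(\pi-\vartheta)/2. \tag{8}$$

Consider $G(z)=\frac{1-z}{1+z}(F(z)-F(-1))$. Its singularity at $-1$ is removable, and $G=O(|1-z|^{\nu-1})$, so $G\in H^1$. By (8), its boundary real part is $\tan(\vartheta/2)\operatorname{Im}F\ge0$, and this is even in $\vartheta$. Hence $\operatorname{Re}G\ge0$ in the disc. Since $F(-1)=-2^{\nu-2}>-1$, the function
$$\frac{1-z}{1+z}(1+\lambda F)=(1+\lambda F(-1))\frac{1-z}{1+z}+\lambda G$$
has positive real part. Therefore $S_\lambda$ is analytic, and $\frac{1+z}{1-z}S_\lambda$ has positive real part and equals $1$ at $0$. Fact 3 gives
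$$|c_j+c_{j-1}|\le2. \tag{9}$$

For $\vartheta\le\pi/2$, (8) gives $|1+\lambda F|\ge\sin(\nu\pi/4)\ge\nu/2$. For $\vartheta\ge\pi/2$, we have $|F|\le2^{-3/4}$, and the same bound $\nu/2$ holds. Also $S_\lambda\to0$ as $z\to1$. The maximum principle yields $|S_\lambda|\le2/\nu$.

Next, $\operatorname{Re}(zF'/F)=1+(2-\nu)\operatorname{Re}\frac z{1-z}>\nu/2$. Thus $F$ is injective, and so is $S_\lambda$. The image of $S_\lambda$ lies in a disc of radius $2\ln P$, so Fact 2 gives the first inequality.

Finally, $c_j-c_{j-1}=f_j$, so (9) gives $c_j^2\le2+f_j^2/2$. Hence $\sum\rho^jc_j^2\le2P+\frac12+2\ln^2P\le4P$. ∎

We now treat a constant inertia. The load $g$ is allowed to jump, so that it can include probing torques later.

**Lemma 2.** *Let $A$ be constant and symmetric, with $\kappa^{-1}I\le A\le I$. Let $g$ be piecewise continuous, zero for $s<0$, and such that*
$$\|g(s)-g(s')\|\le3\quad\text{whenever }|s-s'|\le1. \tag{10}$$
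*Under (7), the solution of $x''=A(u-g)$, $x(0)=v(0)=0$, satisfies*
$$\|x(s)\|\le CP,\qquad \|v(s)\|+\|x''(s)\|\le C\ln^{3/2}P \tag{11}$$
*on the time range of the chosen tuning.*

*Proof.* *Sampled loop.* Put $g^0_k=\int_0^1g(k+\sigma)\,d\sigma$ and $g^1_k=\int_0^1(\frac12-\sigma)g(k+\sigma)\,d\sigma$. By (10), $\|g_k^1\|\le3/4$. Integration over one period gives
$$v_{k+1}-v_k=A(u_k-g_k^0),\qquad y_{k+1}-y_k=v_{k+1}-Ag^1_k. \tag{12}$$
Thus $(1-z)^2y=zA(u-\bar g)$, where $\bar g=g^0+(1-z)g^1$. The increments $d=(1-z)\bar g$ satisfy $\|d_k\|\le6$.

With $W=(1-z)/(1-\mu z)$, substituting (7) gives
$$\big(W^3I+AF(\rho z)\big)(1-\mu z)^3y=-zAd. \tag{13}$$
Let $S=(I+AF(\rho z))^{-1}$ and $\Gamma=(1-W^3)S$. The first factor in (13) equals $S^{-1}(I-\Gamma)$, and $zAS=\rho^{-1}(1-\rho z)^{2-\nu}(I-S)$. Therefore
$$y=-\frac1\rho(I-\Gamma)^{-1}\Big(\frac{1-\rho z}{1-\mu z}\Big)^3(1-\rho z)^{-\nu}\,\frac{I-S}{1-\rho z}\,d. \tag{14}$$

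*Dimension-free gains.* Let $G=\sum_jG_j(A)z^j$ with real functions $G_j$, and let $\beta_j>0$ be weights. Testing the output against a unit vector $b$, then using Cauchy–Schwarz and diagonalizing $A$, gives
$$\|G\|_*\le\sup_{\|b\|=1}\sum_j\|G_j(A)b\|\le\Big(\sum_j\beta_j^{-1}\Big)^{1/2}\sup_\lambda\Big(\sum_j\beta_jG_j(\lambda)^2\Big)^{1/2}. \tag{15}$$
The coefficients of $S/(1-\rho z)$ are $\rho^jc_j(A)$; take $\beta_j=\rho^{-j}$. Those of $I-S$ are $-\rho^jf_j(A)$ for $j\ge1$; take $\beta_j=j\rho^{-2j}$, so that $\sum\beta_j^{-1}\le\ln P$. Lemma 1 yields
$$\Big\|\frac S{1-\rho z}\Big\|_*\le2P,\qquad \Big\|\frac{I-S}{1-\rho z}\Big\|_*\le3P,\qquad \|I-S\|_*\le2\ln^{3/2}P. \tag{16}$$

*The factor $(I-\Gamma)^{-1}$.* Under (T2), $\Gamma=0$. Under (T1), write $S=S_1^\circ+(1-z)\tilde S$, where $S_1^\circ$ is the value of $S$ at $z=1$. Since $P^\nu=\exp(1)$,
$$\|S_1^\circ\|\le\frac{\kappa}{F(\rho)}=\frac{\exp(1)\,\kappa}{\rho P^2}\le\frac1{28}.$$
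Summation by parts shows that the $j$th coefficient of $\tilde S$ is
$$-\sum_{i>j}\rho^if_i(A)=\rho^{j+1}c_j(A)-\frac1P\sum_{i>j}\rho^ic_i(A).$$
For a unit vector $b$, Cauchy–Schwarz and Lemma 1 give $\sum_j\rho^j\|c_j(A)b\|\le2P$. With $\sum i^2\rho^i\le2P^3$, they also give $\sum_ii\rho^i\|c_i(A)b\|\le3P^2$. Hence $\|\tilde S\|_*\le5P$.

Now $\|1-W\|_*=1$, $\|W\|_*\le2$ and $(1-W)(1-z)=(1-\mu)zW$. It follows that
$$\|(1-W)S\|_*\le\tfrac1{28}+10(1-\mu)P=\tfrac1{14}.$$
As $\|1+W+W^2\|_*\le7$, we obtain $\|\Gamma\|_*\le1/2$.

*Conclusion.* We have $\|(1-\rho z)^{-\nu}\|_*=P^\nu=\exp(1)$. The filter $(1-\rho z)/(1-\mu z)$ has norm $280$ under (T1). Under (T2), its norm on the indices $k\le P$ is at most $2$. Finally, $\|(1-z)/(1-\rho z)\|_*\le2$. Thus (14) and (16) give
$$\|y_k\|\le CP,\qquad \|y_k-y_{k-1}\|\le C\ln^{3/2}P.$$
By (12), these bound $v_k$ and $x_k$. On $[k,k+1)$ we have $x''=v_{k+1}-v_k+A(g_k^0-g(s))$. This bounds $x''$, and integration gives (11) between samples. ∎

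### B. Probing law design

To replace $\sqrt\kappa$ by $N$, we measure the inertia while (7) holds the robot. Group the samples in pairs, and normalize as in Section II with $2L$ in place of $L$. This changes $\varepsilon_p$, $\varepsilon_v$ and $\eta$ only by absolute factors. The torque may now change at integer and half-integer values of $s$.

**Algorithm 1: Steps of the probing controller**

**Step 1 (Probing):** Let $i=1+(k\bmod n)$. Apply $u_k+\mathbf b_i$ on $[k,k+\frac12)$ and $u_k$ on $[k+\frac12,k+1)$. The drop of $x''$ at $k+\frac12$ equals $A(k+\frac12)\mathbf b_i$. Store it as column $i$ of a matrix $\hat A$.

**Step 2 (Holding, $k<n$):** Compute $u_k$ from (7). Use (T2) if $n\le10\sqrt\kappa$, and (T1) otherwise. In both cases $P\le10N$.

**Step 3 (TDE with measured inertia, $k\ge n$):** Let $\hat A_k$ be the stored matrix at time $k$. Put $\xi_k=(2-k/n)_+\,x_n$ and
$$u_k=u_{k-1}+\hat A_k^{-1}\big(a_k-x''(k^-)\big),\qquad a_k=-(x_k-\xi_k)-\tfrac32v_k. \tag{17}$$

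The probes enter the dynamics as a load. If $g$ is $h$ minus the probe, then $g$ satisfies (10).

## V. Closed-Loop System Stability

We first extend Lemma 2 to the nonlinear robot by the frozen-coefficient method [18]. Below, $B$ denotes constants that depend only on $\kappa$ when (T1) is used alone, and only on $(n,\kappa)$ otherwise.

**Lemma 3.** *Let $x''=A(s)(u-g-r)$, with $A(s)$ as in (3), $g$ as in Lemma 2, and $u$ given by (7). If $\eta\le1/B$ for a suitable $B$, then (11) holds, with a larger $C$, on the time range of the tuning for as long as (4) holds.*

*Proof.* For a constant eigenvalue $\lambda$, (7) and (13) show that the transfer functions from $\bar g$ to $y$ and to $u$ are
$$\frac{-\lambda z(1-z)}{(1-\mu z)^3\,(W^3+\lambda F(\rho z))},\qquad \frac{\lambda F(\rho z)}{W^3+\lambda F(\rho z)} .$$
Under (T1), $W^3+\lambda F(\rho z)=(1-\Gamma)(1+\lambda F(\rho z))$ has no zero in the closed unit disc. By compactness of $[\kappa^{-1},1]$, both functions are analytic and uniformly bounded on a larger disc. Their coefficients therefore decay geometrically, uniformly in $\lambda$. By diagonalization, the same holds for every constant $A$, in any dimension. Under (T2), only finitely many coefficients matter, and each is continuous in $\lambda$.

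Let $Z(s_0)=\sup_{s\le s_0}(\|x\|+\|v\|+\|u-g\|)$. Fix $s_0$ and put $A_0=A(s_0)$. On $[0,s_0]$ we have $x''=A_0(u-g-\tilde r)$, where
$$\tilde r=r-(A_0^{-1}A(s)-I)(u-g-r).$$
For $\eta\le1$, (4) gives $\|\tilde r(s)\|\le2\kappa\eta(1+s_0-s)Z(s_0)$.

By linearity, the solution at $s_0$ is the sum of the responses of the frozen loop to $g$ and to $\tilde r$. The first response obeys (11). Since $\|A_0^{-1}\|\le\kappa$, it contributes at most some $Z_0\ge1$ to $Z$, where $Z_0$ depends only on $\kappa$ and $P$. By the coefficient bounds and (12), the second contributes at most $B\eta Z(s_0)$ to $\|x\|+\|v\|+\|u\|+\|x''\|$.

Taking suprema gives $Z\le Z_0+B\eta Z$. If $B\eta\le1/(2Z_0)$, then $Z\le2Z_0$, and the second response is at most $1$. ∎

**Theorem 3.** *There is $L_0>0$, depending on $\psi_1,\psi_2,\Delta,\Lambda,\Omega$ but not on $n$, with the following property. For $L\le L_0$, the law (7) with tuning (T1) gives, for every admissible robot and all $t\ge0$,*
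$$\|e(t)\|\le C\sqrt\kappa\;\varepsilon_p,\qquad \|\dot e(t)\|\le C\ln^{3/2}(2\kappa)\,\varepsilon_v .$$

*Proof.* Apply Lemma 3 with $g=h$, noting that $\eta\to0$ as $L\to0$. The bounds hold until $\|e\|+\|\dot e\|$ first reaches $1$. For small $L$, they keep this sum below $1/2$. Hence it never reaches $1$, and the solution exists for all time. ∎

**Theorem 4.** *There is $L_0>0$, depending on $n,\psi_1,\psi_2,\Delta,\Lambda,\Omega$, with the following property. For $L\le L_0$, Algorithm 1 gives, for every admissible robot,*
$$\|e(t)\|\le CN\varepsilon_p,\qquad \|\dot e(t)\|\le C\ln^{3/2}(2N)\,\varepsilon_v\qquad(t\ge0),$$
$$\|e(t)\|\le C\varepsilon_p,\qquad \|\dot e(t)\|\le C\varepsilon_v\qquad(t\ge6nL).$$
*Consequently, the constraints (2) are enforceable if $k_p(6nL)$ and $k_v(6nL)$ exceed the first pair of bounds, and $k_{ssp}$ and $k_{ssv}$ exceed the second pair.*

*Proof.* As before, it suffices to prove the bounds while (4) holds. Lemma 3 gives them for $s\le n$, since $P\le10N$.

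Let $k\ge n$. Each column of $\hat A_k$ was measured within the last $n$ time units, so $\|\hat A_k-A(k)\|\le n^{3/2}\eta$. For small $\eta$, the matrix $\hat A_k$ is invertible and $\|\hat A_k^{-1}\|\le2\kappa$.

Substitute $u_{k-1}=A(k)^{-1}x''(k^-)+g(k^-)+r(k)$ into (17). On $[k,k+1)$ this gives $x''=a_k+\delta$, where
$$\begin{aligned}\delta(s)={}&(A(s)\hat A_k^{-1}-I)a_k+A(s)\big(A(k)^{-1}-\hat A_k^{-1}\big)x''(k^-)\\&+A(s)\big(g(k^-)-g(s)+r(k)-r(s)\big).\end{aligned}$$
With $Y(s)=\sup_{[0,s]}(\|x\|+\|v\|+\|x''\|)$, we obtain $\|\delta(s)\|\le3+B\eta Y(s)$.

Put $\tilde x_k=x_k-\xi_k$. Since $\|\xi_{k+1}-\xi_k\|\le\|x_n\|/n\le C$, integration gives
$$\begin{bmatrix}\tilde x_{k+1}\\ v_{k+1}\end{bmatrix}=\begin{bmatrix}\frac12I&\frac14I\\-I&-\frac12I\end{bmatrix}\begin{bmatrix}\tilde x_k\\ v_k\end{bmatrix}+\delta_k,\qquad \|\delta_k\|\le C\big(1+B\eta Y(k+1)\big).$$
The matrix has square zero. Moreover, $\tilde x_n=0$ and $\|v_n\|\le C\ln^{3/2}(2N)$. Hence, for $s\in[k,k+1)$ and $k\ge n+2$,
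$$\|x(s)-\xi_k\|+\|v(s)\|+\|x''(s)\|\le C\big(1+B\eta Y(s)\big). \tag{18}$$
For $k=n$ and $k=n+1$, the same bound holds with the additional term $C\ln^{3/2}(2N)$.

Since $\|\xi_k\|\le CN$, it follows that $Y\le CN+CB\eta Y$. For small $\eta$, this gives $Y\le CN$ and then $B\eta Y\le1$. The first pair of bounds follows. For $k\ge3n$, we have $k\ge n+2$ and $\xi_k=0$, so (18) gives the second pair. The time $s=3n$ corresponds to $t=6nL$. The last statement holds because the constraints are nonincreasing. ∎

*Remark 2 (Tightness):* Corollary 1 and Theorem 4 determine the enforceable position constraints, for a loose enough velocity constraint, up to absolute factors in width and duration. The constraint must have width of order $N\varepsilon_p$ for order $n$ samples, and width of order $\varepsilon_p$ afterwards.

*Remark 3 (Measurements and constants):* Algorithm 1 reads the acceleration exactly on both sides of a torque step, whereas (7) needs only position and velocity samples. Noise and torque limits are not modeled. The absolute constants in the upper bounds are large and have not been optimized.

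## VI. Comparison with Fixed-Gain Laws

Sampled TDE with constant gains is a linear law closely related to discrete PID control [19]. Such laws pay for the inertia ratio permanently, even with one joint. Part (a) below uses Tannenbaum's conformal mapping argument for gain margins [20].

**Theorem 5.** *Let $n=1$ and $q^d=0$, and suppose that a controller enforces (2).*

*(a) If $\tau_k$ is any causal linear time-invariant function of the samples $e(kL)$, $\dot e(kL)$ and $\ddot e(kL^-)$, then $k_{ssp}\ge\sqrt\kappa\,\varepsilon_p/1100$.*

*(b) Suppose that $\kappa>1$ and*
$$\tau_k=\tau_{k-1}-\bar M\big(\ddot e(kL^-)+K_D\dot e(kL)+K_Pe(kL)\big),$$
*with an asymptotically stable loop for the masses $\psi_1$ and $\psi_2$. Then $k_{ssp}\ge\frac{(\kappa-1)^2}{2\kappa}\varepsilon_p$.*

*Proof.* We use the robots $x''=\lambda(u-h)$, with constant $\lambda\in[\kappa^{-1},1]$.

(a) For $\kappa<32$, use Corollary 1. Otherwise, let $\varphi(\sigma)=1-9\sigma+18\sigma^2-10\sigma^3$. On $[0,1]$,
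$$\varphi(0)=1,\qquad \varphi(1)=\textstyle\int\varphi=\int\sigma\varphi=0,\qquad |\varphi'|\le9.$$
For any sequence $\hat h$ whose increments $d=(1-z)\hat h$ satisfy $|d_k|\le1/9$, the load $h(k+\sigma)=\hat h_k-d_k\varphi(\sigma)$ is admissible. It produces the same samples as a load held at the value $\hat h_k$.

The controller therefore gives $u=-\lambda R(z)(u-\hat h)$, where the power series $R$ does not depend on $\lambda$ and $R(0)=0$. Thus
$$x=-G_\lambda(z)d,\qquad G_\lambda=\frac{\lambda z(1+z)}{2(1-z)^3(1+\lambda R)} .$$
The response to an impulse in $d$ is bounded, so every $G_\lambda$ is analytic in the unit disc. Hence $R$ is meromorphic there and omits $[-\kappa,-1]$. The function
$$Q=\frac{1+R}{1+R/\kappa}=\kappa-\frac{\kappa-1}{1+R/\kappa}$$
is then analytic, omits $(-\infty,0]$, and satisfies $Q(0)=1$.

Apply Fact 3 to $\sqrt Q$ at $z_0=1-\sqrt{8/\kappa}\ge1/2$. It gives $|Q(z_0)|\le\kappa/2$, so $|1+R(z_0)/\kappa|^{-1}\ge1/2$. Therefore
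$$\|G_{1/\kappa}\|_*\ge|G_{1/\kappa}(z_0)|\ge\frac3{16\kappa}\Big(\frac\kappa8\Big)^{3/2}\ge\frac{\sqrt\kappa}{121}.$$
As $k\to\infty$, the largest value of $|x_k|$ over these loads tends to $\|G_{1/\kappa}\|_*/9$. This proves (a).

(b) In normalized form, the law is $u_k=u_{k-1}-\gamma_2x''(k^-)-\gamma_1v_k-\gamma_0x_k$. The closed-loop eigenvalues $\zeta$ solve
$$(\zeta-1)^3+\lambda\left[\gamma_2(\zeta-1)^2+\gamma_1\zeta(\zeta-1)+\tfrac12\gamma_0\zeta(\zeta+1)\right]=0.$$
The substitution $\zeta=(1+w)/(1-w)$ gives the cubic
$$[8-\lambda(4\gamma_2+2\gamma_1)]w^3+\lambda(4\gamma_2-\gamma_0)w^2+2\lambda\gamma_1w+\lambda\gamma_0 .$$
Stability requires its four coefficients to have the same sign, and they cannot all be negative. Taking $\lambda=1$ shows that all gains are positive and that $4\gamma_2+2\gamma_1<8$. At $\lambda=1/\kappa$, the Routh inequality gives
$$8(1-\lambda)\gamma_0<\lambda(4\gamma_2)(2\gamma_1)<16\lambda,$$
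so $\gamma_0<2/(\kappa-1)$.

Now take $\lambda=1/\kappa$ and $h(s)=s$. The loop converges to the solution with $u_k=k+\frac12$, $x''(k^-)=-\lambda/2$, $v_k=-\lambda/12$ and constant $x_k=\bar x$. The control law forces
$$\gamma_0|\bar x|=1-\lambda(\gamma_2/2+\gamma_1/12)>1-1/\kappa .$$
Hence $|\bar x|>(\kappa-1)^2/(2\kappa)$. ∎

The barrier law of [1] is nonlinear, so Theorem 5 does not cover it. Theorems 1 and 2 apply to any implementation of it with a held torque. Table I collects the position results.

**Table I.** Best worst-case position error in units of $\Delta L^3/\psi_1$. Upper bounds require small $L$.

| Controller class | Regime | Error | Theorems |
|---|---|---|---|
| Conventional linear TDE, stable | Steady state, $n=1$ | $\ge(\kappa-1)^2/(2\kappa)$ | 5(b) |
| Linear time-invariant | Steady state, $n=1$ | $\Theta(\sqrt\kappa)$ | 3, 5(a) |
| All deterministic | Peak | $\Theta(\min\{n,\sqrt\kappa\})$ | 1, 4 |
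| All deterministic | Steady state, $n$ fixed, $L\to0$ | $\Theta(1)$ | 1, 4 |
| All deterministic | Steady state, $n\to\infty$, setting of Theorem 2 | $\Theta(\sqrt\kappa)$ | 1, 2, 3 |

## VII. Conclusions

For rate-bounded loads, zero initial error, exact measurements and small $L$, the least peak position error that a deterministic sampled controller can guarantee has order $\min\{n,\sqrt\kappa\}\,\Delta L^3/\psi_1$. The factor $\kappa$ of conventional linear TDE can thus be reduced to $\sqrt\kappa$ with fixed gains, and no bound independent of the dimension can have a smaller order. Unknown inertia also widens the velocity constraint, by a factor between orders $\ln^{1/2}(2N)$ and $\ln^{3/2}(2N)$. The exact order of this factor, and sharp bounds for joint-wise constraints, remain open.
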